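# Model Selection by Bayesian Predictive Densities When the Signals Have Unknown Nonlinear Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the estimation-validation rules of Djurić and Kay for signals that depend linearly on $d$ amplitudes and arbitrarily on other unknown parameters, such as frequencies or delays. There are $M$ records, $L$ of which are used for estimation, and the noise is white and Gaussian with known variance. Two results hold for every such model when it is compared with noise alone. First, for $M\ge 3L$ the probability of overparametrization is at most $(12\frac LM\ln\frac ML)^{d/2}$, whatever the record length and the size of the search. Second, for fixed $d$, $L$ and $M$, if any test detects all signals above some amplitude with vanishing errors, then the rules detect signals whose amplitude is larger by any fixed percentage, with a miss probability that vanishes on average over the prior. For a bounded number of complex sinusoids with separated unknown frequencies and polynomially bounded signal-to-noise ratios, we also find the asymptotic form of the Bayesian evidence as the record length grows. In contrast with linear models, two records suffice for consistency at fixed amplitudes. The rules count $m$ sinusoids correctly down to the optimal detection threshold if $(m+1)L<M$, and can overcount if $(m+1)L>M$.**

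## I. Introduction

COUNTING the signals in a set of noisy records usually requires a search over unknown frequencies, delays or directions. The search finds spurious peaks, and the larger it is, the higher they are. Likelihood ratio tests then lose their chi-square distribution [9], and the usual penalties must be replaced by ones derived for the particular signal family [10], [17], [20].

Djurić and Kay [11] proposed a rule with no such penalty. They use $L$ of $M$ records to make a noninformative prior proper, and score each model by its predictive density on the other records. Their sequential and symmetric estimators correspond to what are now called partial and geometric intrinsic Bayes factors [5], [22]. For nested *linear* models they bounded the error probabilities, proved consistency for fixed $L$ and $M\to\infty$, and recommended $L=1$. They observed that with two records the rules stay inconsistent however long the records are, and left more complex models for later work. The requirement that the estimation fraction vanish also appears for cross-validation in regression [24], and in a recent analysis of fractional Bayes factors for gravitational waves [26].

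In this paper we determine what the same rules do when a search is involved. We first prove two results that need no assumption on the signal family, for the comparison of a model with noise alone.

1. The probability of overparametrization obeys a bound that does not depend on the search. The reason is that on noise the log evidence of *any* model has at most the variance of a linear model with the same number of amplitudes. The search can move its mean, and the estimation records subtract that mean.
2. This protection costs asymptotically nothing in amplitude. With $d$, $L$ and $M$ fixed, and on average over the prior, the rules detect whatever any test can detect uniformly.

We then treat order selection among nonlinear models for complex sinusoids with separated frequencies. We obtain the evidence of every candidate order, and from it the limit of the selected order. Two records give consistency at fixed amplitudes. For weak signals the right partition is determined by a sharp inequality between $L$, $M$ and the number of sinusoids.

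The evidence that we analyze is the exponential statistic of Andrews and Ploberger [2], whose null distribution depends on the signal family [15]. Chan and Walther [8] determined its detection performance for signals supported on an unknown interval. The posterior for sinusoids is widely computed by simulation [3] and approximated by Laplace's method [10]. To our knowledge, neither the bounds for arbitrary families nor the asymptotic form of the evidence for sinusoids was known.

Section II defines the estimators. Sections III and IV treat over- and underparametrization for arbitrary models. Section V treats sinusoids and the choice of $L$. Sections VI and VII contain comparisons and conclusions, and the two longer proofs are in the appendices.

## II. Problem Formulation

We observe independent records
$$y_j=s+e_j,\qquad e_j\sim\mathcal N(0,\sigma^2I_N),\qquad j=1,\dots,M,$$
with $\sigma^2$ known. A model $\mathcal M$ states that $s=H(\omega)\theta$, where $H(\omega)$ is an $N\times d$ matrix of rank $d\ge1$ depending measurably on $\omega$. The parameter $\omega$ has an arbitrary proper prior $\Pi$. Given $\omega$, the amplitudes have the noninformative prior $c\,|H^TH|^{1/2}d\theta$, which is a multiple of Lebesgue measure on the range $V_\omega$ of $H(\omega)$.

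Let $P_\omega$ be the projection onto $V_\omega$, and define the *evidence* and its logarithm by
$$\Xi(x)=\int e^{|P_\omega x|^2/2}\,\Pi(d\omega),\qquad F=\ln\Xi. \tag{1}$$
The function $F$ is smooth, even and convex. It satisfies $0\le F\le|x|^2/2$, $|\nabla F|\le|x|$ and $\|\nabla^2F\|\le1+|x|^2$.

For a set $S$ of records put $x_S=(\sigma\sqrt{|S|})^{-1}\sum_{j\in S}y_j$, and write $x$ when $S$ contains all $M$ records. Integrating over $\theta$ shows that the marginal density of the records in $S$, divided by their density under noise alone, is $c(2\pi\sigma^2/|S|)^{d/2}\Xi(x_S)$. Let $|S|=L<M$. Up to a term common to all models, minus the log predictive density of the remaining records is therefore
$$J_S=F(x_S)-F(x)+\frac d2\ln\frac ML. \tag{2}$$
The constant $c$ has canceled.

The *sequential* estimator chooses the model with the smallest $J=J_{\{1,\dots,L\}}$. The *symmetric* estimator takes for $J$ the average of $J_S$ over all $S$ of size $L$. Noise alone has $J=0$. When $\Pi$ is a point mass, these are the rules (21) and (20) of [11].

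We write
$$\beta=L/M,\qquad \rho=\sqrt\beta,\qquad \lambda=\ln(M/L),\qquad \mu=\sqrt M\,s/\sigma.$$
Then $x\sim\mathcal N(\mu,I)$ and $x_S\sim\mathcal N(\rho\mu,I)$, with cross-covariance $\rho I$.

Below, $z$ is a standard Gaussian vector with law $\gamma$, and $\Phi$ is the standard normal distribution function. We use four classical facts, valid in every dimension.

- **(G1)** [14] For smooth $g$, $\;E[g^2\ln g^2]-Eg^2\ln Eg^2\le2E|\nabla g|^2$ under $\gamma$.
- **(G2)** [21], [6] Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $p,p'\ge1$ and $(p-1)(p'-1)\ge\rho^2$, then $E|f(z)g(z')|\le\|f\|_p\|g\|_{p'}$. Also, $\mathcal P(z\in A,z'\in B)\ge(\gamma(A)\gamma(B))^{1/(1-\rho)}$.
- **(G3)** [13] For convex sets $A,B$ and $0<a<1$, $\;\Phi^{-1}\gamma(aA+(1-a)B)\ge a\Phi^{-1}\gamma(A)+(1-a)\Phi^{-1}\gamma(B)$.
- **(G4)** [1] If $A$ is convex and symmetric, then $\mathcal P(z+tv\in A)$ is nonincreasing in $t\ge0$.

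## III. The Probability of Overparametrization

Let $\mathcal P_o=\mathcal P(J\le0)$ when $s=0$.

**Theorem 1:** For every $N$, $H$ and $\Pi$ the following hold.

(a) $\operatorname{var}F(z)\le d/2$, and for every $t<1$,
$$\ln Ee^{t(F(z)-EF(z))}\le-\frac d2\,t\ln(1-t). \tag{3}$$

(b) For both estimators and all $L<M$,
$$\mathcal P_o\le\left(1+\frac{d\ln^2(M/L)}{4(1-L/M)}\right)^{-1}.$$

(c) For both estimators and $M\ge3L$,
$$\mathcal P_o\le\left(12\,\frac LM\ln\frac ML\right)^{d/2}. \tag{4}$$

*Proof:* Let $\mathcal L=\nabla\!\cdot\!\nabla-x\cdot\nabla$. For every projection $P$ of rank $d$, direct differentiation gives $\mathcal Le^{|Px|^2/2}=d\,e^{|Px|^2/2}$. The eigenvalue does not depend on $P$, so $\mathcal L\Xi=d\,\Xi$. Equivalently,
$$\mathcal LF=d-|\nabla F|^2. \tag{5}$$
For $t<1$, the growth bounds on $F$ justify the integration by parts $E[e^{tF}\mathcal LF]=-tE[e^{tF}|\nabla F|^2]$. With (5) this gives
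$$E[e^{tF}|\nabla F|^2]=\frac d{1-t}\,Ee^{tF}. \tag{6}$$

Expand $F=\sum_nF_n$ in Hermite components. Only even $n$ occur, and (6) at $t=0$ says $\sum_nn\|F_n\|_2^2=d$. Hence $\operatorname{var}F\le d/2$.

For (3) we use Herbst's argument [18]. Put $\psi(t)=\ln Ee^{tF}$. By (G1) with $g=e^{tF/2}$ and by (6),
$$t\psi'(t)-\psi(t)\le\frac{dt^2}{2(1-t)},\qquad\text{that is,}\qquad\left(\frac{\psi(t)}t\right)'\le\frac d{2(1-t)}.$$
Since $\psi(t)/t\to EF$ as $t\to0$, integration gives (3) for either sign of $t$.

For (b), $J_S$ has mean $d\lambda/2$ and variance
$$2\sum_n(1-\beta^{n/2})\|F_n\|_2^2\le d(1-\beta).$$
Averaging over $S$ cannot increase the variance, and Cantelli's inequality gives the claim.

For (c), let $G=F-EF(z)$ and $t=(1-1/\lambda)/(1+\beta)\in(0,1)$. Jensen's inequality covers the average over $S$. Using (G2) and then (3),
$$\mathcal P_o\le Ee^{-tJ_S}\le\beta^{dt/2}\,\|e^{tG}\|_{1+\beta}\,\|e^{-tG}\|_2\le(3\beta\lambda)^{dt/2}.$$
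If $3\beta\lambda>1$, then (4) is trivial. Otherwise, $3\beta\lambda\ge\beta$ and $1-t\le1/\lambda+\beta$ give
$$(3\beta\lambda)^t\le3\beta\lambda\,e^{1+\beta\lambda}\le12\beta\lambda. \qquad ◇$$

A linear model attains the variance $d/2$. Its sequential estimator errs when the difference of two independent $\chi_d^2$ variables exceeds $d\lambda/\sqrt{1-\beta}$. As $\beta\to0$, this has probability of order $\beta^{d/2}\lambda^{d/2-1}$. Thus (4), for fixed $d$, is sharp up to a factor of order $\lambda$.

Theorem 1 also covers the comparison with a linear model whose subspace $V_0$ lies in every $V_\omega$. The component of the data in $V_0$ cancels from the difference of the two criteria. The bounds then hold for every $s\in V_0$, with $d$ replaced by $d-\dim V_0$.

We next ask when a fixed number of records is enough to make $\mathcal P_o$ vanish. Let $Q(\mu,u)$ be the smallest $t$ with $\mathcal P(F(\mu+z)\le t)\ge\Phi(u)$. Applying (G3) to sublevel sets of the convex function $F$, in the manner of [23], shows that
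$$Q\text{ is jointly convex in }(\mu,u). \tag{7}$$

**Proposition 1:** Fix $d$ and $L<M$, and consider any sequence of models. The sequential estimator has $\mathcal P_o\to0$ if and only if $\operatorname{var}F(z)\to0$. In that case the symmetric estimator also has $\mathcal P_o\to0$.

*Proof:* Sufficiency follows from Chebyshev's inequality.

Conversely, suppose that the variance stays above a positive constant along a subsequence. By (3), the fourth central moments of $F(z)$ are bounded. Hence there are fixed $u_0,c_0>0$ with $Q(0,u_0)-Q(0,-u_0)\ge c_0$ along that subsequence. By (7), there is then a fixed $u\ge u_0$ with $Q(0,u)-Q(0,-u_0)>d\lambda/2$.

The sets $\{F\ge Q(0,u)\}$ and $\{F\le Q(0,-u_0)\}$ both have measure at least $\Phi(-u)$. The second part of (G2) gives $\mathcal P_o\ge\Phi(-u)^{2/(1-\rho)}$. ◇

The condition does not involve the partition. The inconsistency noted in [11] arises because linear models have the largest possible variance.

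## IV. The Probability of Underparametrization

A rule could satisfy Theorem 1 by ignoring weak signals, so we compare the estimators with the best possible test. Call the model *$(D,\epsilon)$-detectable* if some test based on the $M$ records has both of the following properties:

- its false alarm probability is at most $\epsilon$;
- its miss probability is at most $\epsilon$ for every signal of the model with $|\mu|\ge D$.

This test may be designed for the given model and the given $D>0$.

**Theorem 2:** For every $d$, $L<M$, $\eta>0$ and $\delta>0$ there is an $\epsilon>0$, depending on nothing else, with the following property. Let the model be $(D,\epsilon)$-detectable, let $\Pi$ be any prior, and let $D'\ge(1+\eta)D$. Draw $\omega$ from $\Pi$, draw $v$ uniformly from the unit sphere of $V_\omega$, and let $\mu=D'v$. Then both estimators satisfy $\mathcal P(J\ge0)\le\delta$.

*Proof:* See Appendix A.

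Suppose that a group of orthogonal maps preserves the law of $V_\omega$ and acts transitively on the unit signals, as for one complex sinusoid with uniform frequency. Then the miss probability is the same for all signals of a given norm, and no averaging is involved.

Theorems 1 and 2 combine as follows. Take any sequence of models with fixed $d$ for which detection at amplitude $D$ is possible with vanishing errors. Use $L=1$, and let $M$ grow sufficiently slowly. Then both estimators have vanishing false alarm probability, and vanishing average miss probability at amplitude $(1+o(1))D$. They need neither $D$ nor a measure of the size of the search.

## V. Strategy for Estimation-Validation

We now compare several nonlinear models when signals are present. The records are complex, and the noise is circular with variance $\sigma^2$ per sample. Put
$$h(\omega)=N^{-1/2}(e^{i\omega t})_{t=0}^{N-1},\qquad \ell=\ln N.$$
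The model $\mathcal M_k$, $0\le k\le q$, has $k$ independent uniform frequencies, and $V_\omega$ is the complex span of $h(\omega_1),\dots,h(\omega_k)$. Its real dimension is $2k$, so (1) and (2) become
$$F_k(x)=\ln\int e^{|P_\omega x|^2}d\omega,\qquad J_{k,S}=F_k(x_S)-F_k(x)+k\lambda.$$
Frequency integrals use the normalized measure on the circle. From now on $z\sim\mathcal{CN}(0,I)$.

The true signal is $s_t=\sum_{j=1}^mA_je^{i\nu_jt}$. In $n$ records, sinusoid $j$ has normalized amplitude $D_j(n)=\sqrt{nN}|A_j|/\sigma$. We let $N\to\infty$, allow $A_j$ and $\nu_j$ to depend on $N$, and assume:

**(A)** The integers $m\le q$ and $L<M$ are fixed. The frequencies $\nu_j$ are at least $\ell^3/N$ apart, and $D_j(M)\le N^{C_0}$ for a constant $C_0$.

A sinusoid is *visible* in $n$ records if $D_j(n)-\sqrt\ell\to+\infty$, and *invisible* if this difference tends to $-\infty$.

This is the classical detection boundary. In unit real Gaussian noise, one of $K$ orthogonal signals of amplitude $a$ cannot be detected if $a-\sqrt{2\ln K}\to-\infty$ [7], [16]. Apply this to the Fourier frequencies, with $a=\sqrt2D_j(M)$. It follows that no rule can count reliably, uniformly over the frequencies, when a sinusoid is invisible in all $M$ records.

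**Theorem 3:** Assume (A). Let $x$ be the normalized sum of $n\le M$ records, and write $D_j=D_j(n)$. There are positive random variables $\xi_1,\dots,\xi_m$ with
$$\ln\xi_j=D_j^2-\ell+O_p(D_j+\sqrt\ell) \tag{8}$$
such that, with
$$\Gamma_k=\sum_{B\subset\{1,\dots,m\},\ |B|\le k}\frac{k!}{(k-|B|)!}\,\ell^{\,k-|B|}\prod_{j\in B}\xi_j, \tag{9}$$
we have, for every $k\le q$,
$$F_k(x)-F_m(x)=\left(1+O_p(\ell^{-2})\right)\ln\frac{\Gamma_k}{\Gamma_m}+o_p(1). \tag{10}$$

*Proof:* See Appendix B.

In (9), $B$ is the set of true sinusoids that the model fits. Each remaining frequency fits noise and contributes the *deterministic* factor $\ln N$. This is the vanishing variance of Proposition 1 at work.

**Theorem 4:** Assume (A), and let all $m$ sinusoids be visible in $M$ records. Suppose that $m-b$ of them are visible in $L$ records. For both estimators:

(a) $\mathcal P(\hat m<m)\to0$. If $(b+1)L<M$, then $\mathcal P(\hat m=m)\to1$.

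(b) If the other $b$ sinusoids are invisible in $L$ records, then for $0\le r\le q-m$,
$$J_{m+r}-J_m\ \longrightarrow\ r\ln\frac ML-\ln\binom{b+r}{r} \tag{11}$$
in probability. Unless $bL/(M-L)$ is a positive integer, it follows that
$$\hat m\ \longrightarrow\ \min\left(q,\ m+\left\lfloor\frac{bL}{M-L}\right\rfloor\right)$$
in probability. Whenever $(b+1)L>M$ and $q>m$, we have $\mathcal P(\hat m>m)\to1$.

*Proof:* The number of subsets $S$ is fixed, so it is enough to treat one $S$.

Consider first $k=m+r$. Comparing (9) term by term shows that $\Gamma_{m+r}/\Gamma_m$ is a weighted average of
$$\ell^r\binom{m+r}r\Big/\binom{m-|B|+r}r, \tag{12}$$
with weights proportional to the terms of $\Gamma_m$. Its logarithm is $O(\ln\ell)$, so the error in (10) is $o_p(1)$.

Adding an index $j$ to $B$ multiplies the weight by a number between $\xi_j/\ell$ and $m\xi_j/\ell$. By (8), this ratio tends to infinity for a visible sinusoid and to zero for an invisible one. For the $M$ records, the weights therefore concentrate on $|B|=m$. For the $L$ records, they concentrate on $|B|\ge m-b$, and on $|B|=m-b$ in case (b).

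Substitution into (2) gives (11) in case (b). In general it gives the right side of (11) as a lower bound, up to $o_p(1)$. Since $\binom{b+r}r\le(b+1)^r$, this bound is positive for all $r\ge1$ when $(b+1)L<M$. The right side of (11) decreases from $r-1$ to $r$ exactly when $r<bL/(M-L)$, which identifies its minimizer.

Now let $k<m$. From (9),
$$\ln\frac{\Gamma_m}{\Gamma_k}=\min_{|B|=m-k}\sum_{j\in B}(\ln\xi_j)_++O(\ln\ell).$$
Put $\Lambda_j=D_j(M)^2-\ell$, and let $T$ be the sum of the $m-k$ smallest $\Lambda_j$. Visibility means that $\Lambda_j/(D_j(M)+\sqrt\ell)\to\infty$. Thus (8) and (10) give
$$F_m(x)-F_k(x)=(1+o_p(1))T.$$
Since $D_j(L)^2-\ell\le\beta\Lambda_j$, they also give
$$F_m(x_S)-F_k(x_S)\le(\beta+o_p(1))T.$$
Hence $J_{k,S}-J_{m,S}\ge(1-\beta-o_p(1))T-m\lambda\to\infty$. ◇

Under (A), Theorem 4 has three consequences for the choice of partition.

1. Fixed nonzero amplitudes give $b=0$. Every partition is then consistent, including $M=2$, $L=1$, and including $L=M-1$.
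2. If $(m+1)L<M$, the estimators are consistent whenever the sinusoids are visible in the $M$ records together. The estimation records need not reveal any of them. In particular, $L=1$ attains the optimal threshold as soon as $M\ge m+2$.
3. If $(m+1)L>M$ and $q>m$, then $m$ equal sinusoids that are visible in $M$ records but invisible in $L$ are overcounted. The threshold rises by the factor $M/L$ in energy. When $M\le m$, the best partition for such signals is therefore $L=M-1$.

When $(b+1)L=M$, the limit (11) vanishes at $r=1$, and the theorem does not decide between orders $m$ and $m+1$.

## VI. Relation to Other Model Selection Schemes

The usual minimum description length rule charges $\frac32\ln N$ in log likelihood per sinusoid, and the maximum a posteriori rule of [10] charges $\frac52\ln N$. For one sinusoid they need $D^2$ to be about $\frac32\ln N$ and $\frac52\ln N$. These are 1.8 dB and 4.0 dB above the optimal threshold. Rules built on the extreme values of the periodogram remove this loss through a threshold derived for sinusoids [17], [20]. Criterion (2) removes it with a penalty that does not contain $N$.

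Theorem 3 also shows that Laplace's approximation misjudges overparametrized models. Take the prior constant $c$ of order $1/N$, which corresponds to amplitudes of order one per sample. On noise alone, the Bayes factor for one sinusoid is then of order $N^{-1}\ln N$. The maximized likelihood with the penalty of [10] gives $N^{-3/2+o(1)}$.

Asymptotic expansions for singular models [12] keep the model fixed while the number of observations grows. They do not cover a search that grows with $N$, nor do they give bounds that are uniform over all models.

Finally, (5) extends the connection with Akaike's criterion found in [11]. In the real setting of Section II, the posterior mean of $\mu$ is $\hat\mu=\nabla F(x)$. By (5), Stein's unbiased estimate of its risk [25] is
$$|x-\hat\mu|^2+2\nabla\!\cdot\!\hat\mu-N=|x|^2-N+2d-|\hat\mu|^2.$$
This is Akaike's criterion with the fitted signal replaced by the posterior mean, and with no charge for the search. Risk estimates for mixtures of projections are developed in [19].

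## VII. Conclusion

Estimation-validation corrects for a search without being told its size. In the comparison with noise, its false alarm probability has a bound valid for all signal families, and its average detection performance is asymptotically optimal in the sense of Theorem 2. For separated sinusoids it is consistent with two records at fixed amplitudes. It reaches the optimal threshold when the estimation fraction is below $1/(m+1)$.

The results assume white Gaussian noise of known variance. Order selection between two nonlinear models is proved only for sinusoids under (A). The convergence in Theorem 3 is slow, since our estimate of the noise factor has relative error of order $\ln\ln N/\ln N$. We have not addressed the cost of computing the integral (1).

## Appendix A

*Proof of Theorem 2:* Since $x$ is sufficient, we may take the given test to be a function $\phi(x)\in[0,1]$. Assume $\epsilon\le1/64$.

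For $a\ge0$, let $W_a(x)=E_v\,e^{a v\cdot x-a^2/2}$, with $v$ drawn as in the theorem. This is the density of $av+z$ relative to $\gamma$, and it is convex and even. Polar coordinates in $V_\omega$ give
$$\Xi(x)=\int_0^\infty W_a(x)\,\kappa(da),\qquad \kappa([0,a])=c_da^d,$$
where $c_d$ depends only on $d$.

**1) The evidence on noise.** Let $n$ be odd, and let $g_1,\dots,g_n$ be auxiliary independent standard Gaussian vectors with average $\bar g$. The vectors $x/\sqrt n+g_i-\bar g$ are independent $\mathcal N(\mu/\sqrt n,I)$. Apply $\phi$ to each and take the majority, and let $\phi_n(x)$ be the resulting rejection probability given $x$. This test errs with probability at most $(4\epsilon)^{n/2}\le4^{-n}$, both at $\mu=0$ and at signals with $|\mu|\ge\sqrt nD$.

Put $\chi=\prod_{n\text{ odd}}(1-\phi_n)$. Under $\gamma$ we have $E\chi\ge11/15$. Also, $E[W_a\chi]\le1$ for all $a$, and $E[W_a\chi]\le4^{-n}$ for $a\ge\sqrt nD$. Hence
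$$E[\Xi\chi]\le c_dD^d\Big(1+\sum_{n\text{ odd}}4^{-n}(n+2)^{d/2}\Big)=:C_dD^d.$$
It follows that $\gamma(\Xi\le5C_dD^d)\ge11/15-1/5>1/2$. Since $\operatorname{var}F\le d/2$, for every $u'$ we obtain
$$Q(0,u')\le d\ln D+C(d,u'). \tag{A-1}$$

**2) The evidence with a signal.** Let $D\le a\le(1+\eta)D$ and $K=\epsilon^{-1/2}$. Apply (G4) for each $v$ to get
$$\begin{aligned}\mathcal P(W_a(D'v+z)\le K)&\le\mathcal P(W_a(av+z)\le K)=E_\gamma[W_a;\,W_a\le K]\\&\le KE_\gamma\phi+E_\gamma[W_a(1-\phi)]\le2\sqrt\epsilon.\end{aligned}$$
This interval of values of $a$ has $\kappa$-measure at least $c_d\eta D^d$. By Markov's inequality, with probability at least $1-4\sqrt\epsilon$ we have $W_a>K$ on at least half of it. In that event,
$$F(D'v+z)\ge t_1:=d\ln D+\ln\frac{c_d\eta}{2\sqrt\epsilon}.$$

Choose $u$ so that $(1+\binom ML)\Phi(-u)\le\delta/2$. Call $\mu=D'v$ *good* if $\mathcal P(F(\mu+z)<t_1\mid\mu)<\Phi(-u)$. A good $\mu$ has $Q(\mu,-u)\ge t_1$. The probability that $\mu$ is not good is at most $4\sqrt\epsilon/\Phi(-u)$.

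**3) The estimation records.** Put $u'=u(1+\rho)/(1-\rho)$. By (7),
$$Q(\rho\mu,u)\le\rho\,Q(\mu,-u)+(1-\rho)\,Q(0,u').$$
Given $\mu$, with probability at least $1-\delta/2$ we have $F(x)\ge Q(\mu,-u)$, and $F(x_S)\le Q(\rho\mu,u)$ for all $S$. For good $\mu$, (A-1) then yields
$$F(x)-F(x_S)\ge(1-\rho)\left(\ln\frac{c_d\eta}{2\sqrt\epsilon}-C(d,u')\right).$$
Choose $\epsilon$ so small that the right side exceeds $d\lambda/2$ and that $4\sqrt\epsilon/\Phi(-u)\le\delta/2$. Then all $J_S$ are negative with probability at least $1-\delta$. ◇

## Appendix B

*Proof of Theorem 3:* Write $x=\mu+z$ with $\mu=\sum_j\mu_j$, where $\mu_j$ is a multiple of $h(\nu_j)$ of norm $D_j$. Constants $C,c>0$ depend only on $q$ and $C_0$, and $N$ is large. Distances between frequencies are taken on the circle. Put
$$\Delta=\frac{\ell^2}N,\qquad z(\omega)=\langle h(\omega),z\rangle,\qquad R(\omega)=\max_{T\le N}N^{-1/2}\Big|\sum_{t<T}e^{-i\omega t}z_t\Big|.$$

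We need three lemmas. The first uses a cluster decomposition of the kind studied in [4].

**Lemma 1:** Let $u$ and $u'$ be linear combinations of at most $n=q+1$ sinusoids.

(a) If their frequency sets are at distance at least $\delta$, then $|\langle u,u'\rangle|\le C|u||u'|/(N\delta)$.

(b) $|\langle u,z\rangle|\le C|u|\max R(\omega)$, where the maximum is over the frequencies of $u$.

*Proof:* Write $\|g\|=\sup_{[0,1]}|g|+\sup_{[0,1]}|g'|$. Call a vector $N^{-1/2}e^{i\omega t}g(t/N)$ a *packet* at $\omega$. For packets at $\omega_1,\omega_2$ with envelopes $g_1,g_2$, summation by parts bounds the inner product by
$$\frac{C\|g_1\|\|g_2\|}{N|\omega_1-\omega_2|}. \tag{B-1}$$
It also bounds the inner product of a packet with $z$ by $\|g\|R(\omega)$. It therefore suffices to write $u$ as a sum of at most $n$ packets, located at its own frequencies, with $\|g\|\le C|u|$.

Consider the solutions of $\prod_j(\frac d{d\tau}-ia_j)g=0$, with at most $n$ factors and real $|a_j|\le K$. They depend continuously on the $a_j$ and on the initial data. By compactness, $\|g\|\le C(K)\|g\|_{L^2[0,1]}$. Comparing the integral with its Riemann sum, we get for large $N$ that $\|g\|$ is at most $2C(K)$ times the norm of the packet.

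Set $K_0=1$. Choose $K_{i+1}>2K_i$ so large that, by (B-1), two such packets with $K=K_i$ have correlation at most $1/(2n)$ when they are more than $K_{i+1}/N$ apart. Among the first $\binom n2+1$ intervals $(K_i,K_{i+1}]$, one contains none of the numbers $N|\omega_a-\omega_{a'}|$ formed from the frequencies of $u$.

For that $i$, the relation $N|\omega_a-\omega_{a'}|\le K_i$ is an equivalence relation. Its classes split $u$ into packets with pairwise correlations at most $1/(2n)$. The sum of their squared norms is at most $2|u|^2$, as required. ◇

**Lemma 2:** For $1\le a\le q$,
$$\operatorname{dist}\big(h(\nu),\operatorname{span}\{h(\omega_1),\dots,h(\omega_a)\}\big)\ge c\prod_{j=1}^a\min(1,N|\omega_j-\nu|).$$

*Proof:* We use an annihilating filter, as in Prony's method. Let $n_j=\lfloor\min(N/(2a),\pi/|\omega_j-\nu|)\rfloor$. Then
$$|e^{i\nu n_j}-e^{i\omega_jn_j}|\ge c\min(1,N|\omega_j-\nu|).$$
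Compose the filters $u_t\mapsto u_{t+n_j}-e^{i\omega_jn_j}u_t$. The composition has norm at most $2^a$, leaves at least $N/2$ samples, and annihilates the span. It maps $h(\nu)$ to a vector of norm at least $2^{-1/2}\prod_j|e^{i\nu n_j}-e^{i\omega_jn_j}|$. ◇

**Lemma 3:**

(a) With probability tending to one, $R\le C\sqrt\ell$ everywhere, and $R\le\ell^{1/4}$ within distance $(q+1)\Delta$ of every $\nu_j$. The supremum of $R$ within distance $2\pi/N$ of $\nu_j$ is $O_p(1)$.

(b) We have
$$\int e^{|z(\omega)|^2}d\omega=\ell+O_p(\ln\ell).$$
This holds uniformly when at most $2q$ arcs of length $2\Delta$ are removed from the domain.

*Proof:* Lévy's maximal inequality gives $\mathcal P(R(\omega)>r)\le2e^{-r^2}$. Summation by parts gives $R(\omega')\le2R(\omega)$ for $|\omega'-\omega|\le1/N$. A union bound on a grid proves (a).

Summation by parts also gives $|z'(\omega)|\le2NR(\omega)$. On a grid of spacing $1/(N\ell)$, the maximum of $|z(\omega)|^2$ is at most $\ell+2\ln\ell$ with probability tending to one. Together with (a), this shows that $\sup_\omega|z(\omega)|^2\le\ell+3\ln\ell$ with probability tending to one.

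Each $|z(\omega)|^2$ is a unit exponential variable. Define
$$g(\omega)=e^{|z(\omega)|^2}\,\mathbf 1\{|z(\omega)|^2\le\ell-3\ln\ell\}.$$
Then $Eg=\ell-3\ln\ell$, and both $g$ and $Eg^2$ are at most $N/\ell^3$.

On each shifted Fourier grid $\{\omega+2\pi n/N\}$, the $N$ values of $z(\cdot)$ are independent. The integral of $g$ is an average of the means over such grids, so its variance is at most $\ell^{-3}$. Removing the arcs changes it by at most $C\Delta N/\ell^3=C/\ell$.

The remaining part of the integral, where $|z(\omega)|^2$ is within $3\ln\ell$ of $\ell$, has expectation $6\ln\ell$. This proves (b). ◇

We work from now on in the events of Lemma 3(a).

**1) Splitting into clusters.** Fix $\omega=(\omega_1,\dots,\omega_k)$. Join two of the points $\omega_1,\dots,\omega_k,\nu_1,\dots,\nu_m$ if they are at distance at most $\Delta$, and call the connected components *clusters*. By (A), a cluster contains at most one $\nu_j$. Its diameter is at most $k\Delta$.

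For a cluster $\alpha$, let $V_\alpha$ be the span of its vectors $h(\omega_i)$. Let $\mu_\alpha=\mu_j$ if it contains $\nu_j$, and $\mu_\alpha=0$ otherwise. With $\varphi(u)=2\operatorname{Re}\langle u,z\rangle-|u|^2$, define
$$\Psi_\alpha=\max_{\theta\in V_\alpha}\varphi(\theta-\mu_\alpha),\qquad \Psi=\sum_\alpha\Psi_\alpha,\qquad U_k=\int e^{\Psi}d\omega.$$
The quantity that we need is
$$\Theta:=\max_{\theta\in V_\omega}\varphi(\theta-\mu)=|P_\omega x|^2+|z|^2-|x|^2.$$

For $\theta\in V_\omega$, write $\theta-\mu=\sum_\alpha u_\alpha$ according to the clusters, and put $G=\sum_\alpha\varphi(u_\alpha)$. Lemma 1(b) gives
$$G\le C\ell-\tfrac12\sum_\alpha|u_\alpha|^2.$$
Lemma 1(a) then gives, for some $\tau=C\ell^{-2}$,
$$|\varphi(\theta-\mu)-G|\le\tfrac\tau2\sum_\alpha|u_\alpha|^2\le\tau(C\ell-G).$$
Maximizing over $\theta$,
$$(1+\tau)\Psi-C/\ell\le\Theta\le(1-\tau)\Psi+C/\ell.$$
Now apply Jensen's inequality to the powers $1\pm\tau$ of $e^\Psi$. We obtain
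$$\big|F_k(x)+|z|^2-|x|^2-\ln U_k\big|\le\tau|\ln U_k|+C/\ell. \tag{B-2}$$

**2) Clusters with at most one fitted frequency.** The cluster $\{\omega_i\}$ contributes the factor $e^{|z(\omega_i)|^2}$ to $e^\Psi$. The cluster $\{\nu_j\}$ contributes
$$w_j=\exp(-D_j^2-2\operatorname{Re}\langle\mu_j,z\rangle).$$
The cluster $\{\nu_j,\omega_i\}$, integrated over $\omega_i$, contributes $w_j\xi_j$, where we define
$$\xi_j=\int_{|\omega-\nu_j|\le\Delta}\exp|\langle h(\omega),\mu_j+z\rangle|^2\,d\omega.$$

If $|\omega-\nu_j|\le1/(N(1+D_j))$, some multiple of $h(\omega)$ is within distance one of $\mu_j$. Then $\Psi_\alpha\ge-1-C\ell^{1/4}$ by Lemma 1(b). Hence
$$w_j\xi_j\ge\frac{e^{-C\ell^{1/4}}}{N(1+D_j)}. \tag{B-3}$$
For an upper bound, note that $|\langle h(\omega),h(\nu_j)\rangle|\le1/2$ when $|\omega-\nu_j|\ge2\pi/N$. Lemma 3(a) therefore gives
$$\xi_j\le\frac2N\,e^{(D_j+O_p(1))^2}+\Delta\,e^{(D_j/2+\ell^{1/4})^2}.$$
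Since $\ln w_j=-D_j^2+O_p(D_j)$, these two bounds prove (8).

**3) Clusters with $a\ge2$ fitted frequencies.** Suppose first that the cluster contains no $\nu_j$. For distinct frequencies, $\Psi_\alpha$ has the gamma distribution with shape $a$. By Lemma 1(b), it is at most $C\ell$ for all frequencies simultaneously. Moreover,
$$E[e^{\Psi_\alpha};\,\Psi_\alpha\le C\ell]=(C\ell)^a/a!.$$
The admissible $a$-tuples have measure $O(\Delta^{a-1})$. By Markov's inequality, the integral of $e^{\Psi_\alpha}$ is at most $N^{-1+o(1)}$ with probability tending to one.

Suppose next that the cluster contains $\nu_j$. The local bound on $R$ and Lemma 2 give
$$\Psi_\alpha\le C\sqrt\ell-cD_j^2\prod_{i=1}^a\min(1,N|\omega_i-\nu_j|)^2.$$
For $D_j\ge1$, use $e^{-cy^2}\le Cy^{-p}$ with $p=1-1/\ell$. By (A), $D_j^{-p}\le C/D_j$. Also,
$$\int_{|t|\le k\Delta}\min(1,N|t|)^{-p}\,dt=O(\Delta).$$
The integral of $e^{\Psi_\alpha}$ is thus at most $e^{C\sqrt\ell}\Delta^a/(1+D_j)$, a bound that holds trivially for $D_j<1$ as well. By (B-3), this is at most $N^{-1+o(1)}w_j\xi_j$.

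**4) Summation.** Partition the domain of $U_k$ according to the finitely many cluster patterns. For each pattern, dropping the constraints between clusters bounds its integral by the product of the cluster integrals. Put $w=\prod_jw_j$.

A pattern with at most one fitted frequency per cluster is specified by a set $B$ of true sinusoids and an injection of $B$ into $\{1,\dots,k\}$. For each $B$ there are $k!/(k-|B|)!$ such patterns. Each contributes
$$(1+o_p(1))\,w\,\ell^{\,k-|B|}\prod_{j\in B}\xi_j.$$
The upper bound follows from Lemma 3(b). For the lower bound, integrate the $k-|B|$ free frequencies one at a time. Each must avoid at most $2q$ arcs of length $2\Delta$, so Lemma 3(b) applies again.

By Step 3, every other pattern contributes at most $N^{-1+o(1)}w\Gamma_k$. Therefore
$$U_k=(1+o_p(1))\,w\,\Gamma_k. \tag{B-4}$$

Finally, $\Psi\le C\ell$, while (B-3) and (A) give $w\Gamma_m\ge e^{-C\ell}$. Hence $|\ln U_m|=O_p(\ell)$, and
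$$|\ln U_k|\le|\ln(\Gamma_k/\Gamma_m)|+O_p(\ell).$$
Apply (B-2) for $k$ and for $m$, subtract, and use (B-4). This gives (10). ◇

## References

[1] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[2] D. W. K. Andrews and W. Ploberger, "Optimal tests when a nuisance parameter is present only under the alternative," *Econometrica*, vol. 62, pp. 1383–1414, 1994.

[3] C. Andrieu and A. Doucet, "Joint Bayesian model selection and estimation of noisy sinusoids via reversible jump MCMC," *IEEE Trans. Signal Processing*, vol. 47, pp. 2667–2676, 1999.

[4] D. Batenkov, B. Diederichs, G. Goldman, and Y. Yomdin, "The spectral properties of Vandermonde matrices with clustered nodes," *Linear Algebra Appl.*, vol. 609, pp. 37–72, 2021.

[5] J. O. Berger and L. R. Pericchi, "The intrinsic Bayes factor for model selection and prediction," *J. Amer. Statist. Assoc.*, vol. 91, pp. 109–122, 1996.

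[6] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, pp. 225–234, 1982.

[7] M. V. Burnashev and I. A. Begmatov, "On a problem of signal detection leading to stable distributions," *Theory Probab. Appl.*, vol. 35, pp. 556–560, 1990.

[8] H. P. Chan and G. Walther, "Detection with the scan and the average likelihood ratio," *Statist. Sinica*, vol. 23, pp. 409–428, 2013.

[9] R. B. Davies, "Hypothesis testing when a nuisance parameter is present only under the alternative," *Biometrika*, vol. 64, pp. 247–254, 1977.

[10] P. M. Djurić, "A model selection rule for sinusoids in white Gaussian noise," *IEEE Trans. Signal Processing*, vol. 44, pp. 1744–1751, 1996.

[11] P. M. Djurić and S. M. Kay, "Model selection based on Bayesian predictive densities and multiple data records," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[12] M. Drton and M. Plummer, "A Bayesian information criterion for singular models," *J. Royal Statist. Soc. B*, vol. 79, pp. 323–380, 2017.

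[13] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[14] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, pp. 1061–1083, 1975.

[15] B. E. Hansen, "Inference when a nuisance parameter is not identified under the null hypothesis," *Econometrica*, vol. 64, pp. 413–430, 1996.

[16] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, pp. 47–69, 1997.

[17] L. Kavalieris and E. J. Hannan, "Determining the number of terms in a trigonometric regression," *J. Time Series Anal.*, vol. 15, pp. 613–625, 1994.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. Providence, RI: Amer. Math. Soc., 2001.

[19] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inform. Theory*, vol. 52, pp. 3396–3410, 2006.

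[20] B. Nadler and A. Kontorovich, "Model selection for sinusoids in noise: Statistical analysis and a new penalty term," *IEEE Trans. Signal Processing*, vol. 59, pp. 1333–1345, 2011.

[21] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[22] A. O'Hagan, "Fractional Bayes factors for model comparison," *J. Royal Statist. Soc. B*, vol. 57, pp. 99–138, 1995.

[23] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," *Ann. Probab.*, vol. 46, pp. 1441–1454, 2018.

[24] J. Shao, "Linear model selection by cross-validation," *J. Amer. Statist. Assoc.*, vol. 88, pp. 486–494, 1993.

[25] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[26] "Fractional Bayes factor in gravitational-wave model comparisons," arXiv:2612.40905, 2026.
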